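# Quantum Learning Boolean Linear Functions: The Price of Not Knowing the Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caro [5] showed that Boolean linear functions on $n$ bits can be learned from $\mathcal O(\ln n)$ quantum examples w.r.t. a biased product distribution that is known to the learner. We ask how many examples this knowledge is worth. Classically, it is worth none. For quantum examples with biases at most $1-c$ in absolute value, we show that withholding the bias vector multiplies the optimal sample complexity by a factor strictly between $1$ and $2$ for every fixed $c\in(0,1)$. The factor tends to $2$ for small bias and to
$$\frac34+\frac1\pi$$
for large bias. The optimal learner has to use the runs of the Bernstein-Vazirani algorithm that are usually discarded as failures: without them, the last constant becomes $\frac12+\frac2\pi$. The main step is to determine the minimax error exponent for testing the sign of a coherent state of unknown amplitude.

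## 1. Introduction

Quantum examples, introduced by Bshouty and Jackson [4], replace a random labelled instance by a superposition of all labelled instances. In distribution-independent PAC learning they save at most a constant factor in sample size [2]. For specific distributions they can save much more. The standard example is the class of linear functions, which the Bernstein-Vazirani algorithm [3] learns from a constant number of uniform quantum examples.

Caro [5] extended this advantage to product distributions, using the biased quantum Fourier transform of [11]. That transform is built from the bias vector, so the learner has to know the distribution or estimate it. A classical learner has no use for such information. Whatever the distribution, it is optimal to output a random linear function consistent with the data. A quantum learner, however, must choose a measurement, and the best choice may depend on the distribution.

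This raises the question of whether the dependence on the bias is a feature of one algorithm or of the learning problem. We show that it belongs to the problem, and we determine its cost exactly in the limits of large and small bias.

### 1.1. Overview over the Results

Suppose that all biases satisfy $|\mu_i|\le 1-c$, and let $N=\ln n/\ln\frac1{1-c}$. If the bias vector is known, the sample complexity is $(1+o(1))N$. Theorem 3.1 treats a learner that knows only $c$. Its sample complexity is $(\frac34+\frac1\pi+o(1))N$ for large bias and $(2+o(1))N$ for small bias. For constant bias, the ratio to $N$ stays bounded away from both $1$ and $2$. The lower bounds hold for arbitrary joint measurements on all examples, and below them the success probability tends to zero.

Corollary 6.4 gives the large-bias constant for learners that discard failed runs, and for learners with additional unlabelled quantum examples.

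### 1.2. Related Work

For known bias, [5] proves an upper bound of $\mathcal O(\frac1c\ln n)$ and a lower bound of $\Omega(\frac1c)$. For unknown biases of size $\mathcal O(1/\sqrt n)$, it gives an estimation-based learner that uses $\mathcal O(n^2\ln n)$ examples. We are not aware of an earlier lower bound separating known from unknown bias.

Our problem reduces to a composite hypothesis test. General fidelity bounds, as in [20], determine the error exponent of such tests up to a factor of $2$. Our results locate the exponent inside that window. For finite sets of pure states, the exponent equals that of the worst pair [13]. Gaps to the worst pair are known for mixed states [13] and for group orbits [9]. Our hypotheses are arcs of pure states, which are neither finite sets nor group orbits. Discrimination aided by reference copies has been studied for other state families and figures of merit in [1, 8, 19].

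Several of our tools have precedents. Gram-Schmidt measurements were used in [12, 15]. Complex analysis was applied to classical minimax problems in [16]. The approximation of many qubits by a coherent state underlies local asymptotic normality [7], although we need a version that preserves exponentially small quantities. Subsection 5.2 uses the approximation of monomials from [14, 18].

### 1.3. Structure of the Paper

Section 2 collects tools, and Section 3 states the problem and the main theorem. Section 4 reduces learning to a test on one coordinate. Sections 5 and 6 contain the upper and lower bounds, and Section 7 lists open questions. Two technical proofs are given in the Appendix.

## 2. Preliminaries

### 2.1. Testing Between Two Families of Pure States

Let $(A_x)$ and $(B_x)$ be continuous families of unit vectors with real coordinates, indexed by a compact interval. Their minimax error is
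$$\operatorname{err}=\inf_{0\le Q\le 1}\ \max_x\ \max\{\langle A_x|1-Q|A_x\rangle,\ \langle B_x|Q|B_x\rangle\}.$$
For a real signed measure $\nu$ with total variation $\|\nu\|$, put $u_\nu=\int A_x\,d\nu$ and $v_\nu=\int B_x\,d\nu$. With the convention $0/0=0$, define
$$\Delta=\sup_{\|\nu\|,\|\nu'\|\le1}\frac{|\langle u_\nu,v_{\nu'}\rangle|}{\|u_\nu\|+\|v_{\nu'}\|}.$$
Point masses give the familiar two-state bound on the error. The next lemma shows that signed measures give the right answer up to a polynomial factor in the dimension.

**Lemma 2.1.** *We have $\operatorname{err}\ge\Delta^2$. If each family lies within distance $\varepsilon$ of a real subspace of dimension at most $d$, then $\sqrt{\operatorname{err}}\le12d^2(\Delta+\varepsilon)$.*

**Proof:** See the Appendix. $\square$

### 2.2. Holomorphic Functions on a Half-Plane

For $r>0$, let $P_r(\omega)=\frac{r}{\pi(r^2+\omega^2)}$ be the Poisson kernel. Our constants come from the integrals
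$$\int_{-r}^rP_r(\omega)\,d\omega=\frac12,\qquad\int_{-r}^r\omega^2P_r(\omega)\,d\omega=\beta r^2,\qquad\beta:=\frac2\pi-\frac12.\tag{2.1}$$
We use two standard facts about a function $F$ holomorphic on $\operatorname{Re}\zeta>0$.

- *Poisson inequality* [6, Ch. II]. Suppose $F$ is bounded and continuous up to the boundary, and $\ln|F(i\omega)|\le b(\omega)$ for a bounded continuous $b$. Then $\ln|F(r+i\omega)|\le(P_r*b)(\omega)$.
- *Paley-Wiener theorem* [17, Thm. 19.2]. If $|F(\zeta)|\le1/|1+\zeta|$, then $F(\zeta)=\int_0^\infty\phi(t)e^{-\zeta t}dt$ with $\|\phi\|_2^2\le\frac12$. If $F$ is real on the positive axis, then $\phi$ is real.

## 3. The Learning Problem

We use the setting of [5]. For $a\in\{0,1\}^n$ and $x\in\{-1,1\}^n$, let $f^{(a)}(x)=\sum_ia_i\frac{1-x_i}2\bmod2$. The product distribution with bias vector $\mu$ is $D_\mu(x)=\prod_i\frac{1+x_i\mu_i}2$. It is *$c$-bounded* if $|\mu_i|\le1-c$ for all $i$. The learner receives $m$ copies of
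$$|\psi_{a,\mu}\rangle=\sum_x\sqrt{D_\mu(x)}\,|x,f^{(a)}(x)\rangle,$$
where $x_i$ is stored as the bit $\frac{1-x_i}{2}$. It must output $a$ with probability at least $1-\delta$, for every $a$ and every $c$-bounded $D_\mu$.

Let $m_{\rm kn}$ be the least sufficient $m$ if the measurement may depend on $\mu$. Let $m_{\rm un}$ be the least sufficient $m$ if it may depend only on $n,c,\delta$. We allow $c=c(n)\in(0,1)$ and put
$$N=\frac{\ln n}{\ln\frac1{1-c}}.$$
We call $c$ *admissible* if $N\to\infty$ and $N\le n^{\mathcal O(1)}$. This means $c\ge n^{-\mathcal O(1)}$ and $1-c\ge n^{-o(1)}$.

**Theorem 3.1.** *Fix $\delta\in(0,1)$, let $c$ be admissible and let $n\to\infty$. Then $m_{\rm kn}=(1+o(1))N$, and the following hold.*

1. *If $c\to0$, then $m_{\rm un}=\left(\frac34+\frac1\pi+o(1)\right)N$.*
2. *If $c\to1$, then $m_{\rm un}=(2+o(1))N$.*
3. *If $c$ is constant, there is $\gamma=\gamma(c)>0$ with $(1+\gamma)N\le m_{\rm un}\le(2-\gamma)N$ for large $n$.*

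The proof is completed in Subsection 6.3.

## 4. Reduction to a Sign Test

### 4.1. One Coordinate at a Time

Write $|\varphi_\theta\rangle=\cos\theta|0\rangle+\sin\theta|1\rangle$ and $\mu_i=\cos2\theta_i$, where $\theta_i$ lies in
$$J=\{\theta\in[0,\tfrac\pi2]:|\cos2\theta|\le1-c\}.$$
Expanding the label in the Hadamard basis gives
$$|\psi_{a,\mu}\rangle=\frac1{\sqrt2}\Big(\bigotimes_i|\varphi_{\theta_i}\rangle\Big)|+\rangle+\frac1{\sqrt2}\Big(\bigotimes_i|\varphi_{(-1)^{a_i}\theta_i}\rangle\Big)|-\rangle.$$
We call the first product state a *reference* and the second a *signal*. The algorithms of [5] treat the outcome $+$ as a failure, since a reference does not depend on $a$.

Given $l$ references and $k$ signals, the qubits of one coordinate are in one of the states
$$A_\theta=\varphi_\theta^{\otimes l}\otimes\varphi_\theta^{\otimes k},\qquad B_\theta=\varphi_\theta^{\otimes l}\otimes\varphi_{-\theta}^{\otimes k},\qquad\theta\in J.\tag{4.1}$$
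Let $\operatorname{err}(k,l)$ be the minimax error of these two families.

> **Algorithm 1** (Learning with references)
>
> **Input:** $m$ copies of $|\psi_{a,\mu}\rangle$, the parameter $c$, integers $k,l$.
> **Output:** A guess for $a$.
>
> 1. Measure all labels in the Hadamard basis.
> 2. If there are fewer than $k$ signals or fewer than $l$ references, abort. Otherwise keep $k$ signals and $l$ references.
> 3. For each $i$, apply a minimax test for (4.1) to the $i$-th qubits of these states. Guess $a_i=0$ for outcome $A$ and $a_i=1$ for outcome $B$.

**Lemma 4.1.** *Let $S\sim\mathrm{Bin}(m,\frac12)$. Algorithm 1 fails with probability at most*
$$\mathbb P[S<k\text{ or }m-S<l]+n\operatorname{err}(k,l).$$
*Conversely, every learner that is not given $\mu$ has worst-case success probability at most*
$$2\,\mathbb P[S>k\text{ or }m-S>l]+2(m+1)\big(1-\operatorname{err}(k,l)\big)^n.$$

**Proof:** The first claim is the union bound.

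By the minimax theorem, there is a prior on $\{0,1\}\times J$ under which every test has average error at least $\operatorname{err}(k,l)$. Let $\rho_0,\rho_1$ be the corresponding average states, weighted by their prior probabilities. The operator $Y=\rho_1+(\rho_0-\rho_1)_+$ dominates both. Its trace is the success probability of the Helstrom test, so $\operatorname{tr}Y\le1-\operatorname{err}(k,l)$.

Draw the pairs $(a_i,\theta_i)$ independently from this prior. Since $\bigotimes_i\rho_{a_i}\le Y^{\otimes n}$, any measurement on $k$ signals and $l$ references finds $a$ with average probability at most $(\operatorname{tr}Y)^n$.

A general learner need not measure the labels. Let $(M_a)$ be its POVM, let $\Psi=\psi_{a,\mu}^{\otimes m}$, and let $\Pi_s$ project onto exactly $s$ labels being $|-\rangle$. With $I=\{s:s\le k,\ m-s\le l\}$, Cauchy-Schwarz gives
$$\langle\Psi|M_a|\Psi\rangle\le2\,\mathbb P[S\notin I]+2(m+1)\sum_{s\in I}\langle\Psi|\Pi_sM_a\Pi_s|\Psi\rangle.$$
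For $s\in I$, the normalized state $\Pi_s\Psi$ can be prepared from $k$ signals and $l$ references. One discards the surplus, prepares the uniform superposition of label patterns with $s$ minus signs, and permutes the registers controlled on the pattern. So the $s$-th summand has average at most $\mathbb P[S=s](\operatorname{tr}Y)^n$. $\square$

**Corollary 4.2.** *Let $c$ be admissible and $\kappa>0$ constant. Suppose that*
$$\operatorname{err}(k,k)\le(1-c)^{(2/\kappa+o(1))k}$$
*whenever $k=\Theta(N)$. Then $m_{\rm un}\le(\kappa+o(1))N$. If the reverse inequality holds, then for fixed $\varepsilon\in(0,\kappa)$ the worst-case success probability with $(\kappa-\varepsilon)N$ examples tends to $0$.*

**Proof:** Apply Lemma 4.1 with $m=\lceil(\kappa\pm\varepsilon)N\rceil$ and $k=l=\lceil m/2\mp m^{2/3}\rceil$. The binomial tails vanish because $m\to\infty$. The bound on $\operatorname{err}(k,k)$ becomes $n^{-1\mp\varepsilon/\kappa+o(1)}$, and $m+1\le n^{\mathcal O(1)}$. $\square$

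Two elementary tests serve as benchmarks.

If $\theta$ is known, projecting onto $A_\theta$ has error at most $(1-c)^{2k}$. This is the test behind the first learner of [5]. Conversely, Lemma 4.1 remains valid with $J$ replaced by one of its endpoints, where Lemma 2.1 gives error at least $\frac14(1-c)^{2k}$. The proof of Corollary 4.2 therefore yields
$$m_{\rm kn}=(1+o(1))N.\tag{4.2}$$

If $\theta$ is unknown, we can measure each signal qubit in the Hadamard basis and take a majority vote. Each outcome is wrong with probability $q=\frac{1-\sin2\theta}2$. The vote fails with probability at most $(2\sqrt{q(1-q)})^k=|\cos2\theta|^k$. Hence
$$\operatorname{err}(k,l)\le(1-c)^k.\tag{4.3}$$

### 4.2. The Coherent-State Limit

For small $c$, we rescale near an endpoint of $J$. Put
$$z^2=\frac c{2-c},\qquad x=\frac{\tan\theta}z,\qquad T=(k+l)z^2,\qquad p=\frac k{k+l}.$$
The left endpoint of $J$ is $x=1$. For fixed $K>1$, the *qubit model* is (4.1) restricted to $x\in[1,K]$.

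The *coherent model* consists of the two-mode coherent states with amplitudes $(\sqrt{(1-p)T}\,x,\ \pm\sqrt{pT}\,x)$ for $x\in[1,K]$. We need only their inner products:
$$\langle A_x,A_y\rangle=\langle B_x,B_y\rangle=e^{-T(x-y)^2/2},\qquad\langle A_x,B_y\rangle=e^{-T[(1-p)(x-y)^2+p(x+y)^2]/2}.$$
Let $\Delta_0$ and $\Delta_1$ be the values of $\Delta$ in the coherent model and the qubit model, respectively.

**Lemma 4.3.** *For every $K$ there are $C,c_0>0$ such that, for $c\le c_0$, $T\ge1$ and $\{\alpha,\alpha'\}=\{0,1\}$,*
$$\Delta_\alpha\le e^{CcT}\left(3\Delta_{\alpha'}+e^{-5T}\right).$$
*Moreover, each family of the qubit model lies within distance $e^{-5T}$ of a real subspace of dimension at most $10K^2T+1$.*

**Proof:** See the Appendix. $\square$

We analyse the coherent model through the Laplace transform $F_\nu(\zeta)=\int e^{-T\zeta(x-1)}d\nu(x)$. Let $g_1,g_2$ be independent standard normal variables, and put $\xi=g_1\sqrt{p/T}$ and $\eta=g_2\sqrt{(1-p)/T}$. For finite measures on $[1,\infty)$ and any $r>0$,
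$$\|u_\nu\|^2=\|v_\nu\|^2=\sqrt{\tfrac T{2\pi}}\int e^{-T\omega^2/2}|F_\nu(i\omega)|^2\,d\omega,\tag{4.4}$$
$$\langle u_\nu,v_{\nu'}\rangle=e^{T(\frac{r^2}{2p}-2r)}\,\mathbb E\Big[e^{iT\xi(\frac rp-2)}F_\nu(r+i\xi+i\eta)\,F_{\nu'}(r+i\xi-i\eta)\Big].\tag{4.5}$$
Both identities follow from Fubini's theorem and the Gaussian characteristic function. The decay rate of $\Delta_0$ will turn out to be
$$R:=\frac{2p}{1+p\beta}\le2,\qquad\text{which satisfies}\qquad\frac{R^2}{2p}-2R+\frac{\beta R^2}2=-R.\tag{4.6}$$

## 5. Sample Complexity Upper Bounds

### 5.1. Large Bias

If $u_\nu$ is short, then $F_\nu$ is small on a segment of the imaginary axis. The Poisson inequality carries this smallness to the line used in (4.5).

**Lemma 5.1.** *For $T\ge1$ we have $\Delta_0\le(18T+1)\big(1+\sqrt{K+5}\,T^{1/4}\big)e^{-RT}$.*

**Proof:** Let $\|\nu\|,\|\nu'\|\le1$ and $\lambda=\|u_\nu\|+\|v_{\nu'}\|$. The ratio defining $\Delta_0$ is at most $\lambda$, so we may assume $\lambda\ge e^{-9T}$.

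We first bound $F_\nu$ on the imaginary axis. The function $h(s)=(2T/\pi)^{1/4}\int e^{-T(s-x)^2}d\nu(x)$ satisfies $\|h\|_2=\|u_\nu\|$ and
$$\Big|\int h(s)e^{-iT\omega s}ds\Big|=(2\pi/T)^{1/4}e^{-T\omega^2/4}|F_\nu(i\omega)|.$$
Cauchy-Schwarz on $[-2,K+3]$ and the Gaussian tail bound outside it give
$$\|h\|_1\le\sqrt{K+5}\,\lambda+(2\pi/T)^{1/4}e^{-9T}.$$
So $|F_\nu(i\omega)|\le\lambda'e^{T\omega^2/4}$, where $\lambda'=(1+\sqrt{K+5}\,T^{1/4})\lambda$. Also $|F_\nu|\le1$ on the right half-plane. The same bounds hold for $F_{\nu'}$.

Now define
$$b(\omega)=\min\Big\{0,\ \frac{\ln\lambda'}T+\frac{\omega^2}4\Big\}\in[-9,0],\qquad V=P_R*b.$$
By the Poisson inequality, both transforms have modulus at most $e^{TV(\omega)}$ at $R+i\omega$. By (2.1),
$$2TV(0)\le2\int_{-R}^R\Big(\ln\lambda'+\frac{T\omega^2}4\Big)P_R(\omega)\,d\omega=\ln\lambda'+\frac{T\beta R^2}2.$$
The function $b(\omega)-\omega^2/4$ is concave, so $b(s+\omega)+b(s-\omega)-2b(s)\le\omega^2/2$. Averaging over $s$ and using that $V$ is even, we get
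$$V(\omega)-V(0)\le\min\{\omega^2/4,\ 9\}.$$
Inserting these bounds in (4.5) with $r=R$ and using (4.6) yields
$$|\langle u_\nu,v_{\nu'}\rangle|\le\lambda'e^{-RT}\,\mathbb E\exp\min\Big\{\frac{g_1^2+g_2^2}2,\ 18T\Big\}.$$
The variable $(g_1^2+g_2^2)/2$ is exponential with mean $1$, so the expectation equals $18T+1$. Dividing by $\lambda$ finishes the proof. $\square$

**Theorem 5.2.** *Fix an integer $\ell\ge0$ and let $p=1/(1+\ell)$. If $c\to0$ and $kc\to\infty$, then*
$$\operatorname{err}(k,\ell k)\le\exp\Big(-(1-o(1))\frac{2kc}{1+p\beta}\Big).$$

**Proof:** Note that $2RT=(1+o(1))\frac{2kc}{1+p\beta}$. For each fixed $K$, Lemmas 2.1, 4.3 and 5.1 therefore give a *local test* with the claimed error on $x\in[1,K]$. Flipping all qubits maps $\theta$ to $\frac\pi2-\theta$ in (4.1), up to a global sign. This gives a local test at the other end of $J$.

It remains to decide which test to use. Fix $\varepsilon\in(0,\frac12)$ and put $t=12c/\varepsilon$, $K^2=96/\varepsilon$ and $d=\lceil\varepsilon k\rceil$. Measure $d$ signal qubits in the computational basis and discard $\ell d$ references. The number of ones is $W\sim\mathrm{Bin}(d,q)$, where $q=\sin^2\theta$. On the remaining qubits, use:

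- the left local test if $W\le td$;
- the right local test if $W\ge(1-t)d$;
- the majority vote otherwise.

Let $c$ be so small that $t\le\frac14$. If $q\le2t$, then $x^2\le4q/c\le K^2$, so the guarantee of the left test applies. If $q>2t$, Chernoff's bound shows that this test is chosen with probability at most $e^{-td/4}\le e^{-2kc}$. The right test is symmetric.

If $\min\{q,1-q\}<t/2$, the majority vote is chosen with probability at most $e^{-td/6}\le e^{-2kc}$. Otherwise it fails with probability at most $|1-2q|^{k-d}\le e^{-t(k-d)}\le e^{-2kc}$.

The total error is thus at most
$$\exp\Big(-(1-\varepsilon-o(1))\frac{2kc}{1+p\beta}\Big)+3e^{-2kc}.$$
Since $\varepsilon$ was arbitrary, the claim follows. $\square$

### 5.2. Constant Bias

Write $\mu_0=1-c$. For $l=k$, the states (4.1) satisfy
$$\langle A_\theta,B_{\theta'}\rangle=\Big(\frac{\cos2\theta+\cos2\theta'}2\Big)^k.\tag{5.1}$$
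We use this to show that the majority vote is not optimal for any constant bias.

**Theorem 5.3.** *For fixed $c\in(0,1)$ we have $\operatorname{err}(k,k)\le\mu_0^ke^{-\Omega(k)}$.*

**Proof:** Let $Y$ be a sum of $k$ independent random signs, and let $\mathcal T_j$ be the Chebyshev polynomials. Then $t^k=\mathbb E[\mathcal T_{|Y|}(t)]$. For an integer $d\le k/2$, put $q(t)=\mathbb E[\mathcal T_{|Y|}(t)\mathbf 1_{|Y|\le d}]$. By Hoeffding's inequality, $|t^k-q(t)|\le2e^{-d^2/(2k)}$ on $[-1,1]$. Also $|q(t)|\le(2/\mu_0)^d$ for $|t|\le1/\mu_0$.

For fixed $\theta'$, the function
$$G(\theta)=q\Big(\frac{\cos2\theta+\cos2\theta'}{2\mu_0}\Big)$$
is a combination of the functions $e^{2ij\theta}$ with $|j|\le d$. By Parseval's identity, its coefficient vector has norm at most $(2/\mu_0)^d$. On the other hand,
$$\|u_\nu\|^2=\sum_{|j|\le k}4^{-k}\binom{2k}{k+j}\Big|\int e^{2ij\theta}d\nu\Big|^2,$$
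and the weights with $|j|\le d$ are at least $3^{-d}/(2k+1)$. By Cauchy-Schwarz, $|\int G\,d\nu|\le\sqrt{2k+1}\,(4/\mu_0)^d\|u_\nu\|$.

For $\|\nu\|,\|\nu'\|\le1$ and $\lambda=\|u_\nu\|+\|v_{\nu'}\|$, equation (5.1) now gives
$$|\langle u_\nu,v_{\nu'}\rangle|\le\min\Big\{\lambda^2,\ 2\mu_0^ke^{-d^2/(2k)}+\sqrt{2k+1}\,\mu_0^k(4/\mu_0)^d\lambda\Big\}.$$
Dividing by $\lambda$ and maximizing over it, we obtain
$$\Delta\le\sqrt2\,\mu_0^{k/2}e^{-d^2/(4k)}+\sqrt{2k+1}\,\mu_0^k(4/\mu_0)^d.$$
Choose $d=\lfloor\tau k\rfloor$, where $\tau\in(0,\frac14)$ solves $(4/\mu_0)^\tau=\mu_0^{-1/4}$. Then $\Delta\le\mu_0^{k/2}e^{-\Omega(k)}$. Each family spans at most $2k+1$ dimensions, so Lemma 2.1 gives the claim. $\square$

## 6. Sample Complexity Lower Bounds

### 6.1. Large Bias

To match Lemma 5.1, we construct a measure whose Laplace transform attains the Poisson inequality, that is, an outer function. We then check that the expectation in (4.5) has no exponential cancellation.

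**Lemma 6.1.** *Fix $p\in(0,1]$. For every $\varepsilon>0$ there is $K$ such that $\Delta_0\ge e^{-(R+\varepsilon)T}$ for all large $T$.*

**Proof:** For a small constant $\sigma>0$, put
$$\rho=\frac{2p+\sigma}{1+p\beta},\qquad r=\rho-\sigma>0,\qquad b(\omega)=\min\Big\{0,\frac{\omega^2-\rho^2}4\Big\}.$$
Both $\rho$ and $r$ tend to $R$ as $\sigma\to0$. On the right half-plane define
$$L(\zeta)=\frac1\pi\int\frac{b(\omega)}{\zeta-i\omega}\,d\omega,\qquad\text{so that}\qquad\operatorname{Re}L(s+i\omega)=(P_s*b)(\omega)\le0.$$
For real $\zeta>0$, integration gives $L(\zeta)=\frac1{2\pi}\big(\rho\zeta-(\rho^2+\zeta^2)\arctan\frac\rho\zeta\big)$. Hence
$$2L(\rho)=\frac{\beta\rho^2}2-\frac{\rho^2}4,\qquad2L'(\rho)=\beta\rho=2-\frac rp.\tag{6.1}$$

*The measure.* By the Paley-Wiener theorem, $e^{TL(\zeta)}/(1+\zeta)$ is the Laplace transform of a real $\phi$ with $\|\phi\|_2^2\le\frac12$. Define $\nu$ on $[1,\infty)$ by $d\nu=\sqrt\sigma\,\phi(t)e^{-\sigma t}dt$, where $t=T(x-1)$. Then
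$$F_\nu(\zeta)=\frac{\sqrt\sigma\,e^{TL(\zeta+\sigma)}}{1+\zeta+\sigma}.$$
By Cauchy-Schwarz,
$$|\nu|([K,\infty))\le\tfrac12e^{-\sigma T(K-1)}\quad\text{for all }K\ge1.\tag{6.2}$$
In particular, $\|\nu\|\le\frac12$.

*The norm.* Let $\gamma_\sigma=\|P_\sigma*b-b\|_\infty$. This tends to $0$ with $\sigma$, since the functions $b$ are uniformly bounded and uniformly Lipschitz. Using $b(\omega)\le(\omega^2-\rho^2)/4$ in (4.4), we get
$$\|u_\nu\|^2=\|v_\nu\|^2\le\sigma\sqrt{\pi T/2}\;e^{-T\rho^2/2+2\gamma_\sigma T}.\tag{6.3}$$

*The overlap.* Put $\Lambda(\omega)=L(\rho+i\omega)-L(\rho)-i\omega L'(\rho)$. By (6.1), the linear phase in (4.5) cancels, and
$$\langle u_\nu,v_\nu\rangle=\sigma\,e^{T(\frac{r^2}{2p}-2r+2L(\rho))}\;\mathbb E\left[\frac{e^{T\Lambda(\xi+\eta)+T\Lambda(\xi-\eta)}}{(1+\rho+i\xi+i\eta)(1+\rho+i\xi-i\eta)}\right].$$
In the sense of distributions, $b''\le\frac12\mathbf 1_{[-\rho,\rho]}$. Every interval of length $2\rho$ has $P_\rho$-mass at most $\frac12$. So the even function $P_\rho*b$ has second derivative at most $\frac14$, and $\operatorname{Re}\Lambda(\omega)\le\omega^2/8$.

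The integrand is therefore dominated by the integrable variable $e^{(g_1^2+g_2^2)/4}$. By dominated convergence, as $T\to\infty$ the expectation tends to
$$(1+\rho)^{-2}\,\mathbb E\exp\big(-L''(\rho)(pg_1^2+(1-p)g_2^2)\big).$$
This is positive, because $L''(\rho)$ is real. Consequently,
$$\lim_{T\to\infty}\frac1T\ln|\langle u_\nu,v_\nu\rangle|=\frac{r^2}{2p}-2r+\frac{\beta\rho^2}2-\frac{\rho^2}4.\tag{6.4}$$

*Conclusion.* As $\sigma\to0$, the rate (6.4) tends to $-R-R^2/4\ge-3$, by (4.6). The exponential rate of the bound on $\|u_\nu\|$ in (6.3) tends to $-R^2/4\ge-1$. Fix $\sigma$ so small that both rates exceed $-4$ and the first minus the second exceeds $-R-\varepsilon$.

Finally, restrict $\nu$ to $[1,K]$ with $K=1+10/\sigma$. By (6.2), this moves $u_\nu$ and $v_\nu$ by at most $e^{-10T}$, which affects neither rate. $\square$

**Theorem 6.2.** *Under the assumptions of Theorem 5.2,*
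$$\operatorname{err}(k,\ell k)=\exp\Big(-(1+o(1))\frac{2kc}{1+p\beta}\Big).$$

**Proof:** Only the lower bound remains. Fix $\varepsilon\in(0,1)$ and take $K$ from Lemma 6.1. By Lemma 4.3,
$$3\Delta_1\ge e^{-CcT}\Delta_0-e^{-5T}\ge e^{-(R+\varepsilon+o(1))T}.$$
Restricting the families cannot increase the error, so Lemma 2.1 gives $\operatorname{err}(k,\ell k)\ge\Delta_1^2$. Now let $\varepsilon\to0$. $\square$

### 6.2. Small and Constant Bias

Here finite differences take the place of the outer function.

**Theorem 6.3.** *If $c\to1$ and $k\to\infty$, then $\operatorname{err}(k,k)\ge\mu_0^{(1+o(1))k}$. For fixed $c\in(0,1)$ we have $\operatorname{err}(k,k)\ge\mu_0^{2k}e^{\Omega(k)}$.*

**Proof:** Parametrize (4.1) by $\mu=\cos2\theta$. Let $1\le d\le k/2$ be an integer, let $h=\mu_0/k$, and set
$$\nu=2^{-d}\sum_{j=0}^d(-1)^j\binom dj\delta_{\mu_0-jh}.$$
Then $\|\nu\|=1$. Integrating a smooth function against $\nu$ gives $(h/2)^d$ times an average of its $d$-th derivative over $[\mu_0-dh,\mu_0]$. Applied in both variables of (5.1), this yields
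$$\langle u_\nu,v_\nu\rangle\ge\Big(\frac h4\Big)^{2d}\frac{k!}{(k-2d)!}(\mu_0-dh)^{k-2d}\ge\mu_0^k\,(16e^3)^{-d}.$$
Here we used $k!/(k-2d)!\ge(k/e)^{2d}$ and $(1-d/k)^{k-2d}\ge e^{-d}$.

The vector $A_\mu=\big(\sqrt{(1+\mu)/2}\,|0\rangle+\sqrt{(1-\mu)/2}\,|1\rangle\big)^{\otimes2k}$ is holomorphic for $|\mu|<1$. For $\mu=s+iy$ with $|\mu|\le1-c/2$,
$$\|A_\mu\|=\Big(\frac{|1+\mu|+|1-\mu|}2\Big)^k\le\Big(1+\frac{y^2}{2(1-s^2)}\Big)^k\le e^{ky^2/c}.$$
Cauchy's estimate on circles of radius $r\le c/2$ gives $\|u_\nu\|=\|v_\nu\|\le\big(\frac{hd}{2r}\big)^de^{kr^2/c}$. Therefore
$$\Delta\ge\frac{\mu_0^k}2\Big(\frac{rk}{8e^3\mu_0d}\Big)^de^{-kr^2/c}.$$

If $c\to1$, take $r=c/2$ and $d=\lfloor k/2\rfloor$. Then $\Delta\ge\mu_0^{\lceil k/2\rceil}e^{-\mathcal O(k)}=\mu_0^{(1+o(1))k/2}$.

If $c$ is fixed, take $r=c/(16e^4)$ and $d=\lfloor rk/(8e^4)\rfloor$. The bracket is then at least $e$, and $\Delta\ge\frac1{2e}\mu_0^ke^{rk/(16e^4)}$.

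In both cases Lemma 2.1 gives the claim. $\square$

### 6.3. Comparison of the Bounds

**Proof of Theorem 3.1:** The value of $m_{\rm kn}$ is (4.2). The other claims follow from Corollary 4.2.

If $c\to0$ and $k=\Theta(N)$, then $kc\to\infty$. Theorem 6.2 with $\ell=1$ gives both hypotheses of the corollary with
$$\kappa=1+\frac\beta2=\frac34+\frac1\pi.$$
If $c\to1$, then (4.3) and Theorem 6.3 give both hypotheses with $\kappa=2$. If $c$ is constant, Theorem 5.3 gives the upper bound with some $\kappa<2$, and Theorem 6.3 gives the lower bound with some $\kappa>1$. $\square$

Varying $\ell$ shows what the references are worth.

**Corollary 6.4.** *Fix $\delta\in(0,1)$, let $c\to0$ be admissible, and let $\mu$ be unknown.*

1. *Among learners that measure the labels in the Hadamard basis and discard the references, the optimal sample complexity is $\left(\frac12+\frac2\pi+o(1)\right)N$.*
2. *If every example comes with a fixed number $j$ of free copies of $\sum_x\sqrt{D_\mu(x)}|x\rangle$, the optimal sample complexity is $\big(1+\frac\beta{2j+2}+o(1)\big)N$.*

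**Proof:** Lemma 4.1 holds with the same proof when the number $m-S$ of references is replaced by $0$ or by $m-S+jm$. Repeat the proof of Corollary 4.2 with $l=\ell k$, and apply Theorem 6.2 with $\ell=0$ or $\ell=2j+1$. $\square$

Thus the failed runs remove exactly half of the excess cost of an unknown bias. No fixed number of unlabelled quantum examples per labelled one removes all of it.

## 7. Conclusion and Outlook

Knowing the input distribution reduces the number of quantum examples needed to learn a linear function, although it does not reduce the number of classical examples. For large bias, the optimal sample complexities are as follows.

| Learner | Examples, in units of $(\ln n)/c$ |
|---|---|
| Bias known | $1$ |
| Bias unknown | $\frac34+\frac1\pi\approx1.068$ |
| Bias unknown, failed runs discarded | $\frac12+\frac2\pi\approx1.137$ |

The relative cost is largest for small bias. There it tends to $2$, and the unbiased Bernstein-Vazirani algorithm with a coordinatewise majority vote is asymptotically optimal.

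We leave the following questions open.

- What is the exact ratio $m_{\rm un}/m_{\rm kn}$ for a fixed $c$? We have shown only that it stays strictly between $1$ and $2$.
- Our optimal test acts jointly on many examples. Can adaptive measurements on single examples attain $\frac34+\frac1\pi$?
- How do the constants change under the noise models of [5]?

## Appendix: Proofs

**Proof of Lemma 2.1:** Suppose a test $Q$ has worst-case error $\tau^2$. Then $\|(1-Q)A_x\|\le\tau$ and $\|QB_x\|\le\tau$ for all $x$. These bounds pass to $u=u_\nu$ and $v=v_{\nu'}$ whenever $\|\nu\|,\|\nu'\|\le1$. Hence
$$|\langle u,v\rangle|\le|\langle(1-Q)u,v\rangle|+|\langle u,Qv\rangle|\le\tau(\|u\|+\|v\|),$$
which proves the lower bound.

For the upper bound, first let $\varepsilon=0$. This part does not use that the vectors are normalized. The set $\mathcal K=\{u_\nu:\|\nu\|\le1\}$ is a symmetric convex body in its span. By John's theorem [10], there is a centred ellipsoid $\mathcal E$ with $\mathcal E\subseteq\mathcal K\subseteq\sqrt d\,\mathcal E$. Its semi-axes $u_i$ are orthogonal elements of $\mathcal K$. Every $A_x$ is a combination of them with coefficients of $\ell_2$-norm at most $\sqrt d$, hence of $\ell_1$-norm at most $d$. Choose vectors $v_j$ for the second family in the same way.

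List all $u_i$ and $v_j$ of norm greater than $4d\Delta$ in order of decreasing norm. Their normalizations satisfy
$$|\langle\hat u_i,\hat v_j\rangle|\le\Delta\Big(\frac1{\|u_i\|}+\frac1{\|v_j\|}\Big)\le\frac1{2d}.$$
So the Gram matrix of the normalized list has all eigenvalues at least $\frac12$. Apply Gram-Schmidt to the list, and let $Q$ project onto the span of the vectors produced at the steps belonging to the $u_i$.

For a listed $v_j$, the vector $Qv_j$ is no longer than the projection of $v_j$ onto the span of its predecessors. By the eigenvalue bound and the ordering,
$$\|Qv_j\|^2\le2\sum_{u_i\text{ before }v_j}|\langle\hat u_i,v_j\rangle|^2\le2d(2\Delta)^2.$$
Thus $\|Qv_j\|\le4d\Delta$, and the same bound is trivial for unlisted $v_j$. Symmetrically, $\|(1-Q)u_i\|\le4d\Delta$ for all $i$. It follows that $\|(1-Q)A_x\|$ and $\|QB_x\|$ are at most $4d^2\Delta$.

For general $\varepsilon$, project each family onto its subspace. Let $u',v'$ be the projections of $u,v$, and let $s=\|u'\|+\|v'\|$. Then
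$$|\langle u',v'\rangle|\le\min\{s^2,\ \Delta(s+2\varepsilon)+\varepsilon s+\varepsilon^2\}.$$
Distinguishing $s\le\varepsilon$ from $s>\varepsilon$ shows that the projected families have $\Delta'\le3\Delta+2\varepsilon$. Applying their test to the original families gives
$$\sqrt{\operatorname{err}}\le4d^2\Delta'+\varepsilon\le12d^2(\Delta+\varepsilon).\qquad\square$$

**Proof of Lemma 4.3:** Let $M=k+l$. In model $\alpha$,
$$\langle A_x,A_y\rangle=\langle B_x,B_y\rangle=w_\alpha(x)w_\alpha(y)\sum_j\gamma_{\alpha,j}(xy)^j,\qquad\langle A_x,B_y\rangle=w_\alpha(x)w_\alpha(y)\Gamma_\alpha(xy),$$
where
$$\begin{aligned}
w_0(x)&=e^{-Tx^2/2},&\gamma_{0,j}&=T^j/j!,&\Gamma_0(t)&=e^{(l-k)z^2t},\\
w_1(x)&=(1+z^2x^2)^{-M/2},&\gamma_{1,j}&=\tbinom Mjz^{2j},&\Gamma_1(t)&=(1+z^2t)^l(1-z^2t)^k.
\end{aligned}$$
Put $H=10K^2$. We write $\chi$ for factors of the form $e^{CcT}$, where $C$ depends only on $K$ and may change between occurrences. For small $c$, the following estimates hold.

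(a) $w_\alpha/w_{\alpha'}\le\chi$ on $[1,K]$, because $|\ln(1+y)-y|\le y^2/2$ for $y\ge0$.

(b) $\gamma_{1,j}\le\gamma_{0,j}$ for all $j$, and $\gamma_{0,j}\le e^{j^2/M}\gamma_{1,j}\le\chi\gamma_{1,j}$ for $j\le(H+1)T\le M/2$.

(c) $\sum_{j>HT}\gamma_{0,j}K^{2j}\le e^{-2HT}e^{e^2K^2T}\le e^{-10T}$.

(d) $\Gamma_\alpha(t)/\Gamma_{\alpha'}(t)=\sum_sh_st^s$, where for $0\le t\le1/(2z^2)$,
$$\sum_s|h_s|t^s\le\exp\Big(M\sum_{j\ge2}\frac{(z^2t)^j}j\Big)\le e^{Tz^2t^2}.$$

In the qubit model, $A_x$ has coefficient $w_1(x)\sqrt{\gamma_{1,j}}\,x^j$ on the symmetric state of Hamming weight $j$, and $B_x$ is its image under a fixed orthogonal map. So (b) and (c) prove the claim about subspaces.

Now take $\|\nu\|,\|\nu'\|\le1$, and let $\lambda=\|u_\nu\|+\|v_{\nu'}\|$ in model $\alpha$. We may assume $\lambda\ge e^{-5T}$, since the ratio defining $\Delta_\alpha$ is at most $\lambda$. Define $d\nu_s=x^s(w_\alpha/w_{\alpha'})\,d\nu$, and define $\nu'_s$ likewise. These measures have total variation at most $\chi K^s$, and
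$$\langle u_\nu,v_{\nu'}\rangle_\alpha=\sum_sh_s\langle u_{\nu_s},v_{\nu'_s}\rangle_{\alpha'}.\tag{A.1}$$
The subscripts indicate the model.

Let $b_j=\int x^jw_\alpha\,d\nu$. Then $|b_j|\le K^j$ and $\sum_j\gamma_{\alpha,j}b_j^2\le\lambda^2$. For $s\le T$ and $j\le HT$, estimate (b) gives
$$\gamma_{\alpha',j}\le\gamma_{0,j}\le(H+1)^s\gamma_{0,j+s}\le\chi(H+1)^s\gamma_{\alpha,j+s}.$$
Together with (c), this shows for $s\le T$ that
$$\|u_{\nu_s}\|_{\alpha'}^2=\sum_j\gamma_{\alpha',j}b_{j+s}^2\le\chi(H+1)^s\lambda^2+K^{2s}e^{-10T}\le2\chi(H+1)^s\lambda^2.$$
The same bound holds for $v_{\nu'_s}$. After dividing both measures by $\chi K^s$, the definition of $\Delta_{\alpha'}$ yields
$$|\langle u_{\nu_s},v_{\nu'_s}\rangle_{\alpha'}|\le3\chi(H+1)^s\Delta_{\alpha'}\lambda\qquad(s\le T).$$
For $s>T$ we use the trivial bound $\chi K^{2s}\le\chi e^{-10T}(e^{10}K^2)^s$.

Insert these bounds in (A.1), and apply (d) at $t=H+1$ and at $t=e^{10}K^2$. We obtain
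$$|\langle u_\nu,v_{\nu'}\rangle_\alpha|\le\chi\big(3\Delta_{\alpha'}\lambda+e^{-10T}\big).$$
Dividing by $\lambda\ge e^{-5T}$ completes the proof. $\square$
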